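# Characterizing Arbitrary Twig Queries: Tight Bounds on Examples and Generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of positive and negative examples *characterizes* a query if no inequivalent query is consistent with it. Staworko and Wieczorek showed that every XML twig query has such a set, and that the set may need exponentially many members. We ask whether the members can at least be small: is a twig query determined by its answers on all documents of polynomial size?

It is not. In the worst case a twig query with $n$ nodes needs a single example with $2^{\Theta(n^2)}$ nodes, however many examples are allowed. We also settle the worst-case number of examples, which is $2^{\Theta(n\log n)}$. The two costs fall on opposite sides: positive examples can always be small but may have to be numerous, while negative examples can always be few but may have to be large. Finally, we show that minimal generalizations, which have quadratic size in the class of anchored twig queries, have worst-case size $2^{2^{\Theta(n\log n)}}$ in the class of all twig queries. The same bound holds for the least upper bound of two twig queries.

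**Keywords and phrases** Twig queries, Query characterization, Teaching dimension, Minimal generalizations

## 1 Introduction

Examples are a way of communicating a query to someone who does not read the query language. The message is unambiguous when only one query, up to equivalence, accepts all the positive examples and rejects all the negative ones. Its cost has two components: how many examples there are, and how large each of them is.

Staworko and Wieczorek [14] studied such *characterizing* sets for twig queries, the tree patterns with wildcards, child edges, and descendant edges. They call a class *succinctly characterizable* if both components are polynomial, and they prove that *anchored* twig queries form such a class. For arbitrary twig queries they refute the first requirement, with queries of size $n$ that need $2^{\Omega(\sqrt n)}$ examples. All the examples called for by that argument are small. Their proof that finite sets exist counts all queries of bounded height, which gives only a tower of exponentials as an upper bound.

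In this paper, we examine the second requirement. *If arbitrarily many examples are allowed, do small ones suffice?* There are reasons to expect so. Two inequivalent twig queries always differ on a document of quadratic size [11]. Also, negative examples are usually built from the *minimal generalizations* of a query, the most specific queries that properly contain it, and these are small for anchored twig queries and for several related languages.

The answer is nevertheless negative. A single twig query can conceal a union, and it can then be generalized by adding a member to that union, without weakening the members already present. Adding a member is also how unions of twig queries are shown in [14] not to be characterizable. Inside a single query only finitely many members can be added, but one negative example must account for all of them.

The table gives our worst-case bounds for queries with $n$ nodes.

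| | anchored twigs, within their class [14] | all twigs [14] | all twigs, this paper |
|---|---|---|---|
| number of examples | $O(n)$ | finite, $2^{\Omega(\sqrt n)}$ | $2^{\Theta(n\log n)}$ |
| size of the largest example | polynomial | finite | $2^{\Theta(n^2)}$ |
| size of a minimal generalization | $O(n^2)$ | not considered | $2^{2^{\Theta(n\log n)}}$ |

Our contributions are the following.

- We characterize every twig query by $2^{O(n\log n)}$ positive examples of size at most $n^2$ and fewer than $n$ negative examples of size $2^{O(n^2)}$ (Theorem 3.3).
- We show that this number of examples is necessary, even for a query without wildcards (Theorem 4.2).
- We construct a twig query of size $O(m)$ that agrees with an inequivalent twig query on every document with fewer than $2^{m^2}$ nodes (Theorem 6.3).
- We show that minimal generalizations and least upper bounds can be doubly exponential (Theorem 7.2 and Corollary 7.3). Building examples from minimal generalizations is therefore exponentially worse than necessary.

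**Related work.** Characterizing sets are the teaching sets of Goldman and Kearns [9]. Since [14], minimal generalizations have become a standard tool for constructing them, under the name *frontiers*. Frontiers of polynomial size exist for c-acyclic conjunctive queries [2], for concepts with conjunction and counting [4], and for temporal path queries with "next" and "eventually" [10, 13]. They can be exponential in the presence of an ontology [8]. Branching temporal queries over words are not polynomially characterizable [7], and positive modal formulas with disjunction and universal modalities need non-elementarily many examples [3]. These lower bounds concern other languages or other structures. Least upper bounds of tree patterns were studied by Chan et al. [5] for aggregating XML subscriptions. We know of no earlier lower bound on the size of characterizing examples for twig queries, and of no doubly exponential lower bound on their minimal generalizations or least upper bounds.

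We borrow several ideas. Canonical trees with boundedly stretched edges are due to Miklau and Suciu [11], and Lemma 3.1 adapts their argument. They also introduced the simulation of a disjunction by a window sliding along a path, which all our lower bounds use. Czerwiński, Martens, Niewerth, and Parys [6] showed that a nonredundant pattern need not be minimal, by a case analysis on the length of one descendant edge. They turned this into a gadget in which different patterns are interchangeable. The query of Section 5 is a variant of their idea, which we use for patterns that are *not* interchangeable. The negative examples of Section 3.2 are in the spirit of homomorphism duals of trees [12], and Lemma 3.4 is the familiar product construction (cf. [1, 5]).

**Organization.** Section 2 fixes notation, and Section 3 proves all the upper bounds. Section 4 bounds the number of examples from below. Section 5 shows how a twig query conceals a union. Sections 6 and 7 apply this to the size of examples and of minimal generalizations. Section 8 concludes.

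## 2 Basic notions

In this section we recall the setting of [14], with its standard (non-injective) semantics. We fix an infinite set of labels $\Sigma$ and a label $r\in\Sigma$, and we write $[m]=\{1,\dots,m\}$.

**Trees and queries.** A *tree* is finite, rooted, unordered, and labeled with elements of $\Sigma$. A *pattern* is a tree that may also use the wildcard label $\star$, and each of whose edges is a *child* edge or a *descendant* edge. A *document* is a tree with root label $r$, and a *twig query* is a pattern with root label $r$. The *size* is the number of nodes. Distance, depth, and height are counted in edges. An *$a$-node* is a node labeled $a$.

**Embeddings.** An *embedding* of a pattern $p$ at a node $x$ of a tree maps the nodes of $p$ to nodes of the tree. It sends the root to $x$, preserves all labels other than $\star$, sends child edges to edges, and sends descendant edges to nonempty downward paths. If an embedding exists, then $x$ *satisfies* $p$, written $x\models p$. A tree satisfies $p$ if its root does. We write $p\subseteq p'$ if every node satisfying $p$ satisfies $p'$, and $p\subsetneq p'$ if in addition $p'\not\subseteq p$. Two patterns are *equivalent* if each is contained in the other.

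**Notation for patterns.** A label denotes a pattern with one node. The patterns $\Diamond p$ and $\Diamond^+p$ have a wildcard root, joined to the root of $p$ by a child edge and by a descendant edge, respectively. We write $\Diamond^k$ for $k$ applications of $\Diamond$. The pattern $p\wedge p'$ merges the two roots, where a proper label takes precedence over $\star$; we never merge two different proper labels. A node *carries* $p$ if it is merged with the root of a copy of $p$.

**Canonical trees.** Let $z$ be a fresh label, and let $\gamma$ assign a positive length to each descendant edge of $p$. The tree $p[\gamma]$ is obtained by replacing $\star$ with $z$, and each descendant edge $e$ with a path of $\gamma(e)$ edges whose inner nodes are labeled $z$. It satisfies $p$. We write $p[1]$ when all lengths are 1. For an embedding $\lambda$ of $p$, let $\gamma_\lambda(e)$ be the distance between the images of the ends of $e$.

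▶ **Lemma 2.1.** *Let $\lambda$ be an embedding of $p$ at $x$. Every pattern that does not use $z$ and is satisfied by $p[\gamma_\lambda]$ is satisfied by $x$.*

**Proof.** The embedding $\lambda$ extends to a map on $p[\gamma_\lambda]$ that preserves edges and all labels other than $z$. Compose with this map. ◀

**Characterizations and generalizations.** An *example* is a document marked positive or negative. A twig query is *consistent* with a set of examples if it is satisfied by all the positive ones and by none of the negative ones. A finite set *characterizes* $q$ if the twig queries consistent with it are exactly those equivalent to $q$. A *minimal generalization* of $q$ is a twig query $p\supsetneq q$ such that no twig query lies strictly between $q$ and $p$.

▶ **Definition 2.2.** We let $\mathit{Num}(n)$, $\mathit{Size}(n)$, and $\mathit{Gen}(n)$ be the least numbers such that, for every twig query $q$ of size at most $n$:

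1. some set characterizing $q$ has at most $\mathit{Num}(n)$ examples;
2. some set characterizing $q$ has only examples of size at most $\mathit{Size}(n)$;
3. every minimal generalization of $q$ is equivalent to a twig query of size at most $\mathit{Gen}(n)$.

## 3 Characterizing arbitrary twig queries

In this section we bound the three functions from above. We fix a twig query $q$ of size $n$ and height $h$. A twig query is *admissible* if its height is at most $h$ and all its labels other than $\star$ occur in $q$.

### 3.1 Positive examples

Let $\mathit{Pos}(q)$ consist of all trees $q[\gamma]$ with lengths at most $h+1$, and of a copy of $q[1]$ in which $z$ is replaced by another fresh label. There are at most $n^n+1$ such documents, each of size at most $n^2$.

▶ **Lemma 3.1.** *A twig query $p$ is satisfied by all documents of $\mathit{Pos}(q)$ iff $q\subseteq p$. Every such $p$ is admissible.*

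**Proof.** All documents of $\mathit{Pos}(q)$ satisfy $q$, which gives one direction. Suppose that they all satisfy $p$. The two copies of $q[1]$ show that $p$ is admissible. By Lemma 2.1 it suffices to show that $q[\gamma]\models p$ for all $\gamma$. For this we show that $q[\gamma]\models p$ is preserved when a length $\gamma(e)\ge h+1$ grows by one.

Let $v_0,v_1,\dots,v_{\gamma(e)}$ be the path that replaces $e$, and insert a new $z$-node between $v_0$ and $v_1$. Cut $p$ into *blocks* by removing its descendant edges, and take an embedding of $p$ in $q[\gamma]$. Consider a block whose root is mapped outside the subtree of $v_1$. Its height is at most $h$, so those of its nodes that are mapped into this subtree are mapped to the $z$-nodes $v_1,\dots,v_h$. Move each of these images to its parent in the new tree. Do so for all such blocks, and keep all other images.

Labels and child edges are preserved. Descendant edges are preserved too, because their lower ends are roots of blocks and do not move, while their upper ends can only move up. ◀

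### 3.2 Negative examples

For a non-root node $u$ of $q$, let $q_u$ be the subpattern rooted at $u$. Let $\varepsilon_u$ be $\Diamond q_u$ or $\Diamond^+q_u$, according to the edge entering $u$. Then $q$ is the conjunction of $r$ and of the patterns $\varepsilon_u$ for the children $u$ of its root.

A *state* is a pair $(a,T)$, where $a$ is $z$ or a proper label of $q$, and $T$ is a set of non-root nodes of $q$. There are $K\le(n+1)2^{n-1}$ states. The state $(a,T)$ *offers* a non-root node $u$ if

- $u$ is labeled $a$ or $\star$ and all children of $u$ are in $T$, or
- $u$ is entered by a descendant edge and $u\in T$.

We draw an *arrow* from $(a,T)$ to $(a',T')$ if $T$ contains every node offered by $(a',T')$.

Consider a tree that uses only $z$ and labels of $q$, and let $\tau(x)=\{u\mid x\models\varepsilon_u\}$. Then $\tau(x)$ consists exactly of the nodes offered by the states $(\mathit{lab}(y),\tau(y))$ of the children $y$ of $x$. This has two consequences.

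1. The assignment $x\mapsto(\mathit{lab}(x),\tau(x))$ sends edges to arrows.
2. If an assignment $x\mapsto(\mathit{lab}(x),T_x)$ sends edges to arrows, then $\tau(x)\subseteq T_x$ for all $x$. This follows by induction from the leaves, since offering is monotone in $T$.

For each state $\sigma$ we define trees $U_j(\sigma)$, whose nodes are assigned states and are labeled accordingly. The tree $U_0(\sigma)$ is a single node in state $\sigma$. The tree $U_{j+1}(\sigma)$ has a root in state $\sigma$, and one branch for each state $\sigma'$ reachable from $\sigma$ by a nonempty walk along arrows. This branch follows a shortest such walk, and its last node is the root of a copy of $U_j(\sigma')$.

There are at most $K$ branches, each of length at most $K$, so $U_j(\sigma)$ has at most $(2K^2)^j$ nodes. For a child $u$ of the root of $q$, let $N_u=U_h((r,T))$, where $T$ consists of all non-root nodes except $u$.

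▶ **Lemma 3.2.** *The document $N_u$ does not satisfy $q$, and it satisfies every admissible $p\not\subseteq\varepsilon_u$.*

**Proof.** By (2), $N_u\not\models\varepsilon_u$. Now take a document $t$ that satisfies $p$ but not $\varepsilon_u$. Since $p$ is admissible, we may replace every label of $t$ that does not occur in $q$ by $z$. Assign states as in (1), and enlarge the set at the root to all non-root nodes except $u$. Edges are still sent to arrows.

We claim that a pattern of height at most $j$ that is satisfied by a node of $t$ in state $\sigma$ is also satisfied by $U_j(\sigma)$. Indeed, an edge leaving the root of the pattern gives a nonempty walk from $\sigma$ to some $\sigma'$. For a child edge this walk has length one, and hence so does the branch for $\sigma'$. By induction, the subpattern below the edge embeds in $U_{j-1}(\sigma')$. The claim, applied at the root of $t$ with $j=h$, gives $N_u\models p$. ◀

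Mark the documents of $\mathit{Pos}(q)$ positive and the documents $N_u$ negative. By Lemma 3.1, a consistent twig query $p$ contains $q$ and is admissible. By Lemma 3.2, $p\subseteq\varepsilon_u$ for every child $u$ of the root, so $p\subseteq q$. We obtain the following.

▶ **Theorem 3.3.** *Every twig query of size $n$ and height $h$ is characterized by at most $n^n+1$ positive examples of size at most $n^2$, together with one negative example of size $2^{O(nh)}$ for each child of its root.*

### 3.3 Generalizations

▶ **Lemma 3.4.** *Let $t_1,\dots,t_k$ be documents, let $\Pi$ be the product of their sizes, and let $t_1$ have height $h$. Among the twig queries satisfied by all $t_i$ there is a least one with respect to $\subseteq$, of size at most $(2\Pi+1)^h$.*

**Proof.** For a tuple $\bar x$ with one node from each $t_i$, we define a pattern $\varphi_{\bar x}$. Its root has the common label of the nodes of $\bar x$, or $\star$ if their labels differ. The root carries $\Diamond\varphi_{\bar y}$ for every tuple $\bar y$ of children of these nodes, and $\Diamond^+\varphi_{\bar y}$ for every tuple $\bar y$ of proper descendants.

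Each node of $\bar x$ satisfies $\varphi_{\bar x}$. If each node of $\bar x$ satisfies a pattern $p$, then $\varphi_{\bar x}\subseteq p$, by induction on $p$. The pattern for the tuple of roots has height at most $h$, and each of its nodes has at most $2\Pi$ children. ◀

For a child $u$ of the root of $q$, let $p_u$ be the least twig query satisfied by $\mathit{Pos}(q)\cup\{N_u\}$. By Lemmas 3.1 and 3.2, $q\subsetneq p_u$, and every twig query $p\supsetneq q$ contains some $p_u$. Hence every minimal generalization of $q$ is equivalent to some $p_u$.

Similarly, by Lemma 3.1, the least twig query satisfied by $\mathit{Pos}(q)\cup\mathit{Pos}(q')$ is the least twig query containing both $q$ and $q'$. We denote it by $q\sqcup q'$. For queries of size at most $n$, both applications of Lemma 3.4 have $\Pi\le 2^{2^{O(n\log n)}}$, and we may take $t_1=q[1]$.

▶ **Proposition 3.5.** *We have $\mathit{Gen}(n)\le2^{2^{O(n\log n)}}$, and the same bound holds for the size of $q\sqcup q'$ when $q$ and $q'$ have size at most $n$. If the root of $q$ has exactly one child, then $q$ has a unique minimal generalization $q^\uparrow$ up to equivalence, and $q^\uparrow\subseteq p$ for every twig query $p\supsetneq q$.*

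## 4 Number of examples

In this section we construct a pattern of size $O(m)$ whose descendant edges can be stretched in $m^m$ ways, each of which can be singled out by another pattern. The construction is used again in Section 7.

Fix $m\ge1$ and let $\Gamma=[m]^m$. The pattern $F$ has the following parts, in which all edges are child edges unless stated otherwise.

- A path $v_0,v_1,\dots,v_{6m+1}$. The root $v_0$ is a wildcard and the other nodes are labeled $f$. The last node has $m$ leaf children, labeled $e_1,\dots,e_m$.
- A path $w_0,\dots,w_m$ of $f$-nodes, where $w_0$ is a child of $v_{2m}$. The node $w_m$ has $m$ descendant edges, leading to leaves labeled $e_1,\dots,e_m$.
- A leaf child labeled $s$ under each *marked* node. The marked nodes are $w_0$ and all $v_k$ with $2\le k\le4m$ and $k\ne2m+1$.

The size of $F$ is $13m+2$. There is exactly one marked node at each of the depths $2,\dots,4m$, and the one at depth $2m+1$ is $w_0$. For $g\in\Gamma$ and $i\in[m]$ we define

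$$\theta^g_i=\Diamond^+(f\wedge\Diamond^{g_i}e_i),\qquad \theta^g_{m+i}=\Diamond^{m+g_i+1}\Diamond^+e_i,\qquad P_g=\Diamond^+\bigwedge_{j=1}^{2m}\Diamond^j(\Diamond s\wedge\theta^g_j).$$

At $w_0$, the tests $\theta^g_i$ and $\theta^g_{m+i}$ detect that the $i$-th descendant edge is shorter or longer than $g_i+1$, respectively. Let $t_g$ be the canonical tree of $F$ with lengths $(g_1+1,\dots,g_m+1)$. Let $V$ be the pattern $F$ with its descendant edges turned into child edges.

▶ **Lemma 4.1.** *For every $g\in\Gamma$ we have $t_g\not\models P_g$ and $V\subseteq P_g$. A node that satisfies $F$ satisfies $P_g$ for all but at most one $g\in\Gamma$.*

**Proof.** Suppose that $t_g\models P_g$, with the initial $\Diamond^+$ witnessed at depth $k\ge1$. Only marked nodes satisfy $\Diamond s$, so $k+2m\le4m$. Hence $j=2m+1-k$ belongs to $[2m]$, and the $j$-th conjunct forces $w_0\models\theta^g_j$. But for each $i$, the only $e_i$-node below $w_0$ is at distance $m+g_i+1$ from $w_0$, and at distance greater than $g_i$ from every $f$-node above it. So all tests fail at $w_0$, a contradiction.

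The other two claims follow once we show that, if $F$ embeds at $x$ with lengths $\gamma\ne(g_1+1,\dots,g_m+1)$, then $x\models P_g$. We use the names of the nodes of $F$ for their images.

Every $v_k$ with $k\le4m$ passes all tests. The test $\theta_i^g$ is witnessed by $v_{6m+2-g_i}$. The test $\theta^g_{m+i}$ holds because there is an $e_i$-node at distance $6m+2-k\ge m+g_i+2$.

The node $w_0$ passes at least one test. Take $i$ with $\gamma_i\ne g_i+1$. If $\gamma_i\le g_i$, then $w_{m-g_i+\gamma_i}$ witnesses $\theta^g_i$. If $\gamma_i\ge g_i+2$, then $\theta^g_{m+i}$ holds.

Choose $j$ with $w_0\models\theta^g_j$. For each $j'\in[2m]$ there is a marked node at distance $j'$ below $v_{2m+1-j}$. It is $w_0$ for $j'=j$, and some $v_k$ with $k\le 4m$ otherwise. Hence $v_{2m+1-j}$ witnesses $x\models P_g$. ◀

Let $q=r\wedge F$. For each $g$, the twig query $q\wedge P_g$ is properly contained in $q$, as $t_g$ with its root relabeled $r$ shows. A set characterizing $q$ must therefore include a positive example that violates $P_g$. By Lemma 4.1, different $g$ require different examples. Together with Theorem 3.3, this gives the following.

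▶ **Theorem 4.2.** *For every $m\ge1$ there is a twig query of size $13m+2$, without wildcards, all of whose characterizing sets contain at least $m^m$ positive examples. Consequently, $\mathit{Num}(n)=2^{\Theta(n\log n)}$.*

## 5 Concealing a union in a twig query

In this section we present the query behind the two remaining lower bounds. We reserve two labels $b$ and $\#$. A pattern is *plain* if its root is a wildcard and it uses neither of them. For a plain pattern $X$, let $\langle k\rangle X=\Diamond^k(\#\wedge X)$.

Fix plain patterns $Q\subseteq R$. For every plain $X$ we define

$$B=b\wedge\langle1\rangle Q\wedge\langle2\rangle Q\wedge\langle4\rangle Q,\qquad G(X)=r\wedge\Diamond^+\Big(\langle5\rangle R\wedge\Diamond\big(\langle5\rangle X\wedge\Diamond^+B\big)\Big).$$

The missing conjunct $\langle3\rangle Q$ in $B$ is what makes $G(X)$ a union of three queries.

▶ **Lemma 5.1.** *Let $X$ be plain and $Q\subseteq X$. A document satisfies $G(X)$ iff it has a node $y\models B$ such that*

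- *(a) $y$ has depth at least 5, or*
- *(b) $y$ has depth at least 3 and its grandparent satisfies $\langle5\rangle R$, or*
- *(c) $y$ has depth at least 4 and its grandparent satisfies $\langle5\rangle X$.*

**Proof.** Write $y_i$ for the ancestor of $y$ at distance $i$. By definition, $G(X)$ holds iff there are $y\models B$ and $i\ge1$ such that

$$\mathit{depth}(y)\ge i+2,\qquad y_{i+1}\models\langle5\rangle R,\qquad y_i\models\langle5\rangle X.$$

Since $y\models B$, each of $y_1$, $y_3$, and $y_4$ that exists satisfies $\langle5\rangle Q$, and hence both $\langle5\rangle R$ and $\langle5\rangle X$. The displayed condition thus amounts to (b) for $i=1$, to (c) for $i=2$, and to (a) for $i=3$. For $i>3$ it implies (a). ◀

Let $q=G(R)$. Its size is linear in the sizes of $Q$ and $R$. Its root has one child, so $q^\uparrow$ is defined. For $X=R$ case (c) implies case (b), so $q$ is the union of (a) and (b) alone. Passing from $q$ to $G(X)$ adds the member (c).

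▶ **Lemma 5.2.** *Let $X$ be plain, with $Q\subseteq X$ and $X\not\subseteq R$.*

1. *We have $q\subsetneq G(X)$, and therefore $q^\uparrow\subseteq G(X)$.*
2. *A document that satisfies $G(X)$ but not $q$ has a $\#$-node that satisfies $X$ but not $R$.*

**Proof.** The containment $q\subseteq G(X)$ follows from Lemma 5.1. So does (2), because in such a document some node $y\models B$ satisfies (c) but not (b).

For strictness, take a tree $t_X$ that satisfies $X$ but not $R$. Both patterns are plain, so we may assume that $t_X$ has no $b$-node and that its root is its only $\#$-node. Build a document as follows. A path of four edges leads from the root to the root $y$ of $B[1]$. A separate path of five edges leads from the grandparent $y_2$ of $y$ to the root of $t_X$. The inner nodes of both paths are labeled $z$.

The only $b$-node is $y$, and it has depth 4. The $\#$-nodes below $y$ are at distances 3, 4, and 6 from $y_2$, so the root of $t_X$ is the only $\#$-node at distance 5 below $y_2$. Hence (c) holds, while (a) and (b) fail. ◀

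## 6 Size of examples

In this section we choose $Q$ and $R$ of size $O(m)$ so that $2^{m^2}$ different members can be added to the concealed union, and a negative example needs a separate node for each of them.

Fix $m\ge1$. For $i\in[m]$ and $\beta\in\{0,1\}$ let

$$A_i^\beta=\Diamond(\Diamond a_\beta\wedge\Diamond^+e_i),\qquad C_i=\Diamond^+(A_i^0\wedge A_i^1).$$

We read $A_i^\beta$ as "the $i$-th bit of this node is $\beta$", and $C_i$ as "some node below has a conflict in its $i$-th bit". In the following plain patterns, every path consists of wildcards joined by child edges.

- $Q$ is a path $u_0,\dots,u_{2m+2}$ with root $u_0$. Every $u_k$ has leaf children labeled $s$, $a_0$, and $a_1$. The last node also has leaf children labeled $e_1,\dots,e_m$. All edges are child edges.
- $R$ has a descendant edge from its root to the first node of a path $\rho_1,\dots,\rho_m$. The node $\rho_i$ carries $\Diamond(\Diamond s\wedge C_i)$.
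- For a matrix $M\in\{0,1\}^{m\times m}$, the pattern $X_M$ has a path $x_0,\dots,x_{2m-1}$ with root $x_0$. Every $x_k$ with $k\notin\{0,m\}$ carries $\Diamond(\Diamond s\wedge C_1\wedge\dots\wedge C_m)$. A child edge leads from $x_m$ to the first node of a path $w_0,\dots,w_m$. The node $w_0$ carries $\Diamond s$, and for $j\in[m]$ the node $w_j$ carries $\bigwedge_{i\in[m]}A_i^{M(j,i)}$.

Both $Q$ and $R$ have size $O(m)$, and so does $q=G(R)$.

▶ **Lemma 6.1.** *We have $Q\subseteq R$, and for every $M$ we have $Q\subseteq X_M$ and $X_M\not\subseteq R$.*

**Proof.** All inner nodes of $R$ and $X_M$ are wildcards of depth at most $2m+2$. Each leaf is labeled $s$, $a_0$, or $a_1$, or else it is labeled $e_i$ and entered by a descendant edge. Given an embedding of $Q$, send every inner node of depth $k$ to the image of $u_k$. This map extends to the leaves, which proves both containments.

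In $X_M[1]$, the nodes with an $s$-child lie at the depths $2,\dots,2m$, one at each depth, and the one at depth $m+1$ is $w_0$. An embedding of $R$ uses $m$ consecutive depths from this range, so it uses depth $m+1$. It therefore requires $w_0\models C_i$ for some $i$. But the only nodes below $w_0$ that satisfy $A_i^\beta$ are the $w_j$ with $M(j,i)=\beta$, so no node there satisfies both $A_i^0$ and $A_i^1$. Thus $X_M[1]\not\models R$. ◀

▶ **Lemma 6.2.** *A document that satisfies $q^\uparrow$ but not $q$ has at least $2^{m^2}$ nodes.*

**Proof.** By Lemmas 6.1 and 5.2, for every $M$ the document admits an embedding $\lambda_M$ of $X_M$ at a node that does not satisfy $R$. We show that the nodes $\lambda_M(w_m)$ are pairwise distinct.

Suppose that $\lambda_M(w_m)=\lambda_{M'}(w_m)$ and $M(j,i)\ne M'(j,i)$. Parents in a tree are unique, so the two embeddings agree on $w_0,\dots,w_m$. The common image of $w_j$ satisfies both $A_i^0$ and $A_i^1$. Hence $\lambda_M(x_m)\models\Diamond(\Diamond s\wedge C_i)$.

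For $l\in[m]$, send $\rho_l$ to $\lambda_M(x_{m-i+l})$. The index $m-i+l$ lies in $[2m-1]$, and it equals $m$ only for $l=i$. So for every $l$ the image of $\rho_l$ satisfies $\Diamond(\Diamond s\wedge C_l)$. It follows that $\lambda_M(x_0)\models R$, a contradiction. ◀

Every set characterizing $q$ contains an example on which $q$ and $q^\uparrow$ differ. Since $q\subseteq q^\uparrow$, this example is negative, and Lemma 6.2 applies to it. Theorem 3.3 gives the matching upper bound.

▶ **Theorem 6.3.** *For every $m\ge1$ there is a twig query of size $O(m)$ that agrees with an inequivalent twig query on all documents with fewer than $2^{m^2}$ nodes. Each of its characterizing sets contains a negative example with at least that many nodes. Consequently, $\mathit{Size}(n)=2^{\Theta(n^2)}$.*

The competing query is necessarily large, because by Lemma 3.1 two inequivalent twig queries of size at most $k$ differ on a document of size at most $k^2$.

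## 7 Size of minimal generalizations

In this section we show that $q^\uparrow$ can be exponentially larger than the negative example that separates it from $q$. We combine the constructions of Sections 4 and 5.

Take $F$, $V$, and $P_g$ for $g\in\Gamma=[m]^m$ from Section 4. Let $c$ and $d$ be new labels, and write $\widehat p=\Diamond(d\wedge p)$. We now apply Section 5 to the following plain patterns, where $I$ ranges over the subsets of $\Gamma$:

$$\begin{aligned}
Q&=\Diamond^+\Big(c\wedge\widehat V\wedge\Diamond\big(c\wedge\widehat F\wedge\Diamond(c\wedge\widehat V)\big)\Big),\\
R&=\Diamond^+\big(c\wedge\Diamond(c\wedge\Diamond c)\big),\\
X_I&=\Diamond^+\Big(c\wedge\bigwedge_{g\in I}\widehat{P_g}\wedge\Diamond\big(c\wedge\bigwedge_{g\in\Gamma\setminus I}\widehat{P_g}\big)\Big).
\end{aligned}$$

Clearly $Q\subseteq R$. Also $X_I\not\subseteq R$, because $X_I[1]$ has only two $c$-nodes.

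To see that $Q\subseteq X_I$, consider the three $c$-nodes used by an embedding of $Q$. By Lemma 4.1, the first and the third satisfy all $\widehat{P_g}$, and the second violates at most one. If it violates one with $g\in I$, then the first two nodes witness $X_I$. Otherwise the last two do.

The query $q=G(R)$ has size $O(m)$, and by Lemma 5.2 we have $q\subsetneq q^\uparrow\subseteq G(X_I)$ for all $I$.

▶ **Lemma 7.1.** *Let $p$ be a twig query with $q\subsetneq p\subseteq G(X_I)$ for all $I\subseteq\Gamma$. Then $p$ has at least $2^{m^m}$ edges.*

**Proof.** A *link* is a child edge $(u,u')$ of $p$ between two $c$-nodes, where $u$ is the parent. We show that every $I$ needs its own link.

*Each link fits at most one set.* For $g\in\Gamma$, let $D_g$ be the canonical tree of $q$ in which every copy of $F$ is stretched as in $t_g$, and all other lengths are 1. Since $q\subseteq p$, we can fix an embedding $\lambda_g$ of $p$ in $D_g$. In $D_g$, no $b$-node or $\#$-node lies below a $c$-node, and no $c$-node lies below a $d$-node. The same is therefore true of $p$.

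A $c$-node $u$ of $p$ *misses* $g$ if $\lambda_g(u)\not\models\widehat{P_g}$. Consider two adjacent $c$-nodes of $D_g$. Either they come from $R$ and have no $d$-children, or one of them is the middle $c$-node of a copy of $Q$, which violates $\widehat{P_g}$ by Lemma 4.1. So for every $g$, at least one end of each link misses $g$.

A link $(u,u')$ *fits* $I$ if $u$ misses no element of $I$ and $u'$ misses no element of $\Gamma\setminus I$. In that case $I$ is exactly the set of elements that $u$ does not miss. Hence a link fits at most one set, and it remains to show that every $I$ is fitted by some link. Suppose that no link fits $I$.

*A modified canonical tree.* Since $p\not\subseteq q$, Lemma 2.1 gives a canonical tree $t=p[\gamma]$ that does not satisfy $q$.

The *side* of a $c$-node $u$ of $p$ is the subpattern formed by $u$, its children labeled $d$ (under edges of either kind), and everything below these children. A side contains no other $c$-node, so different sides are disjoint. In a canonical tree of $p$, whether $u$ satisfies a pattern of the form $\widehat\varphi$ depends only on the lengths chosen in its side.

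A $c$-node is *light* if it does not lie on a downward path of two links. For a light node $u$, let $I_u=\Gamma\setminus I$ if $u$ is the lower end of a link, and let $I_u=I$ otherwise. We obtain $t'=p[\gamma']$ by making two changes to $\gamma$.

1. Every descendant edge between two $c$-nodes gets length 2.
2. For every light node $u$ that misses an element of $I_u$, we pick one such element $g$. The descendant edges in the side of $u$ get the lengths $\gamma_{\lambda_g}$.

By the first change, two $c$-nodes are adjacent in $t'$ only if they form a link. By Lemma 2.1 applied to the side of $u$, a node $u$ treated in the second change violates $\widehat{P_g}$ in $t'$, for the chosen $g\in I_u$.

*The tree $t'$ does not satisfy $q$.* Only edges below $c$-nodes have changed. So the part formed by the $\#$-nodes and their ancestors is the same in $t$ and $t'$. Every node of $q$ outside its copies of $Q$ and $R$ is an ancestor of a $\#$-node, and must be mapped into this part. As $t\not\models q$, it suffices to check that a $\#$-node satisfying $Q$ or $R$ in $t'$ satisfies the same pattern in $t$.

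An embedding of either pattern in $t'$ uses three consecutive $c$-nodes. They are joined by links, so they are not light, and their sides have not changed. The same three nodes therefore witness the pattern in $t$.

*The contradiction.* The tree $t'$ satisfies $p$, and hence $G(X_I)$. By Lemma 5.2 it has a $\#$-node $x$ that satisfies $X_I$ but not $R$. The two $c$-nodes that witness $X_I$ form a link $(u,u')$ below $x$.

A downward path of two links through $u$ or $u'$ would lie entirely below $x$, since $x$ is not a $c$-node, and it would witness $x\models R$. So $u$ and $u'$ are light, and $u$ is not the lower end of a link. Thus $I_u=I$ and $I_{u'}=\Gamma\setminus I$.

The link does not fit $I$, so the second change treated $u$ or $u'$. Then in $t'$ either $u$ violates some $\widehat{P_g}$ with $g\in I$, or $u'$ violates some $\widehat{P_g}$ with $g\notin I$. This is impossible, because the two nodes witness $X_I$. ◀

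The lemma applies to every twig query equivalent to $q^\uparrow$. With Proposition 3.5 we obtain the following.

▶ **Theorem 7.2.** *For every $m\ge1$ there is a twig query of size $O(m)$ whose unique minimal generalization cannot be written with fewer than $2^{m^m}$ nodes. Consequently, $\mathit{Gen}(n)=2^{2^{\Theta(n\log n)}}$.*

The same growth occurs when a query is generalized just enough to accept one more small document. Let $Y=\Diamond^+\big(c\wedge\widehat V\wedge\Diamond(c\wedge\widehat V)\big)$. The tree $Y[1]$ satisfies every $X_I$ but not $R$. Using it as $t_X$ in the proof of Lemma 5.2, we get a document $t^*$ of size $O(m)$ that satisfies every $G(X_I)$ but not $q$.

Read $t^*$ as a twig query with child edges only. Each $G(X_I)$ contains both $q$ and $t^*$, so $q\subsetneq q\sqcup t^*\subseteq G(X_I)$ for all $I$. Lemma 7.1 and Proposition 3.5 now give our last bound.

▶ **Corollary 7.3.** *In the worst case, the smallest representation of the least upper bound of two twig queries of size at most $n$ has $2^{2^{\Theta(n\log n)}}$ nodes. This holds even if one of the two has no wildcards and no descendant edges.*

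## 8 Conclusions and future work

We have shown that twig queries fail both requirements of succinct characterizability, and we have determined by how much, up to a constant factor in the exponent. A twig query may need $2^{\Theta(n\log n)}$ positive examples, and it may need a negative example with $2^{\Theta(n^2)}$ nodes. Its minimal generalizations, which provide the small examples in the anchored case, may be doubly exponential.

The first two bounds also constrain exact learning. An algorithm that identifies an arbitrary twig query by asking for the labels of documents, with no bound on the size of the target, can stop only when the answers characterize the target. On some targets of size $n$ it must therefore submit a document with $2^{\Omega(n^2)}$ nodes.

**Future work.** Our lower bounds use linearly many labels, and we do not know the exact growth rates for queries that use a fixed number of labels. The queries of Sections 6 and 7 are not anchored, since $G$ has inner wildcards incident to descendant edges. It remains open whether every anchored query can be characterized among all twig queries by examples of polynomial size. By Theorem 4.2, their number cannot be polynomial.
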